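\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\inte}{int}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Existence and nonsmooth Lyapunov pairs for state-dependent maximal monotone
differential inclusions under a sharp exit condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le proved that a state-dependent maximal monotone differential inclusion in $\R^n$ has a
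solution if the operator depends contractively on the state in Vladimirov's pseudo-distance and
its minimal section grows linearly. We replace the contraction by an exit condition on the
domains, which allows any Lipschitz constant. Of the operators we ask continuity of the
resolvents in place of a pseudo-distance estimate, and no bound on the minimal section is needed
where the domains have constant dimension. For domains depending smoothly on the state, the exit
condition is necessary and sufficient for solvability with a speed bound, and it gives the best
constant in that bound. We also characterize weak nonsmooth Lyapunov pairs without
hypo-monotonicity, and treat sweeping processes and non-passive Lur'e systems.
\end{abstract}

\noindent{\bf Keywords} Differential inclusions, maximal monotone operators, state dependence,
sweeping processes, Lur'e systems, Brouwer degree\\
\noindent{\bf AMS subject classifications} 34A60, 47H05, 49J40, 37B25

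\tableofcontents

\section{Introduction}
This paper deals with the solvability and the Lyapunov stability of the problem
\begin{equation}\label{main}
\dot x(t)\in f(t,x(t))-A_{t,x(t)}(x(t))\quad\text{a.e. } t\ge t_0,\qquad x(t_0)=x_0,
\end{equation}
where $f$ is continuous and each $A_{t,x}:\R^n\rightrightarrows\R^n$ is maximal monotone. The
case of a fixed operator is classical \cite{Aubin,Brezis}. Time-dependent operators are studied
in \cite{CIT,KM97,Vladimirov}; they include Moreau's sweeping process \cite{Moreau} and many
set-valued Lur'e systems \cite{BT}. State-dependent sweeping processes were solved by Kunze and
Monteiro Marques \cite{KM98}. The general problem (\ref{main}) is due to Le
\cite[Theorem 3.1]{Le}, who obtained a solution under the conditions
\begin{gather}
\dis(A_{t,x},A_{s,z})\le L_1|t-s|+L_2\|x-z\|,\qquad L_2<1,\label{contr}\\
\|A^0_{t,x}(y)\|\le c_A(1+\|x\|+\|y\|),\qquad \|f(t,x)\|\le c_f(1+\|x\|).\label{growth}
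\end{gather}
Here $\dis$ is Vladimirov's pseudo-distance and $A^0$ is the minimal section. Later works
\cite{ASH,SAM,Tolstonogov} pass to Hilbert spaces and to wider classes of operators and
perturbations; see also \cite{KMW,NV} for sweeping processes. As far as we know, the existence
theorems for (\ref{main}) in the literature all keep a smallness condition on the state
dependence and a bound on the minimal section. For operators depending on time only, Camlibel,
Iannelli and Tanwani \cite{CIT} replaced the pseudo-distance by hypotheses on domains and graphs,
again with a bound on the minimal section.

The restriction $L_2<1$ is usually called optimal, because existence can fail when $L_2\ge1$
\cite{KM98,Le}. But the Lipschitz constant does not decide the question. On $\R$, let $A_{t,x}$
be the normal cone to $\{2x+t\}$ or to $[2x+t,+\infty)$, and let $x(0)=0$. In both cases $L_2=2$.
The first problem has the solution $x(t)=-t$. The second has none, since it requires both
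$x(t)\le -t$ and $\dot x\ge0$.

Write $D(t,x)$ for the closure of $\dom A_{t,x}$. We show that what matters is the
\emph{exit condition}
\begin{equation}\label{exit}
d\big(y+\xi,\,D(t,x+\xi)\big)\ge\eps\|\xi\|\qquad
\text{for } y\in D(t,x)\text{ and small }\xi\in N_{D(t,x)}(y).
\end{equation}
In words, a point moved along an outward normal leaves the domain, even when the state is moved
with it. Condition (\ref{contr}) implies (\ref{exit}) with $\eps=1-L_2$. Our results are the
following.
\begin{itemize}
\item Under (\ref{exit}), problem (\ref{main}) is solvable whatever the Lipschitz constant of the
domains (Theorem \ref{exist}). The pseudo-distance is not used. Where the domains have constant
dimension, the minimal section may be locally unbounded. Solutions persist until they blow up,
and Le's existence result is a special case.
\item For smooth domains, (\ref{exit}) is also necessary for solvability with a speed bound under
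all translations of the operator, and $1/\eps$ is the exact constant (Theorem \ref{necess}). This
extends to all closed convex sets, for absolutely continuous inputs, the completely-$S$ criterion
for the Skorokhod problem in an orthant \cite{BEK,MV}; see \cite{DW} for polyhedra.
\item The characterization of Lyapunov pairs in \cite[Theorem 4.1]{Le} extends to weak pairs in
this larger class, without hypo-monotonicity (Theorem \ref{lyap}).
\end{itemize}

The proof uses a fully implicit catching-up scheme, as in \cite{KM98,KMW}. With no contraction
available, the main point is to solve each step. We do so by showing that (\ref{exit}) forces a
certain Brouwer degree to be odd. Two other tools are borrowed: the estimate of a monotone
operator by means of a ball in its domain \cite{Brezis,Cepa}, and the reparametrization of
approximate solutions used for rate-independent systems \cite{EM}. Like those of \cite{Le}, all
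our results are finite dimensional.

Section \ref{s2} collects the tools. Existence and necessity are proved in Section \ref{s3}, and
Lyapunov pairs are studied in Section \ref{s4}. Section \ref{s5} contains the applications and
Section \ref{s6} some closing comments.

\section{Mathematical backgrounds}\label{s2}
The closed unit ball is $\ball$. For a nonempty closed convex set $Z\subset\R^n$, we write
$d(\cdot,Z)$, $P_Z$, $N_Z(y)$ and $T_Z(y)$ for the distance, the projection, and the normal and
tangent cones at $y\in Z$. The dimension of $Z$ is that of its affine hull. Recall that
\begin{gather}
d(\eta,N_Z(y))=\max\{\langle\eta,w\rangle: w\in T_Z(y)\cap\ball\},\label{moreau}\\
d(y+w,Z)\ge d(w,T_Z(y))=\lim_{h\downarrow0}h^{-1}d(y+hw,Z).\label{tang}
\end{gather}

If $F$ is maximal monotone, then $\overline{\dom F}$ is convex, and the resolvent
$J^h_F=(I+hF)^{-1}$, $h>0$, is everywhere defined and non-expansive \cite{Brezis}. The element
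of least norm of $F(y)$ is $F^0(y)$. The pseudo-distance of \cite{Vladimirov} is
\[
\dis(F_1,F_2)=\sup\Big\{\frac{\langle\eta_1-\eta_2,y_2-y_1\rangle}{1+\|\eta_1\|+\|\eta_2\|}:
\eta_i\in F_i(y_i)\Big\}.
\]

\begin{lemma}[\cite{Vladimirov}; see also \cite{CIT}]\label{vlad}
The Hausdorff distance satisfies $d_H(\dom F_1,\dom F_2)\le\dis(F_1,F_2)$.
\end{lemma}

\begin{lemma}\label{simplex}
Let $y_0,\dots,y_m$ be affinely independent. There is $r_1>0$ such that any points
$y_0',\dots,y_m'$ close enough to them span an $m$-simplex which contains the ball of its affine
hull with radius $r_1$ centered at its barycenter.
\end{lemma}
\begin{proof}
For $m\ge1$, map a fixed simplex of $\R^m$ affinely onto the given one. The least singular value
of the linear part is positive, and it is continuous in the vertices.
\end{proof}

The next fact is the usual step in the proof of invariance of domain \cite{Deimling}.

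\begin{prop}\label{borsuk}
If $\Phi:\alpha\ball\to\R^n$ is continuous and injective and $\Phi(0)=0$, then
$\deg(\Phi,\inte\alpha\ball,0)$ is odd.
\end{prop}
\begin{proof}
The homotopy $\Phi(\frac{w}{1+\theta})-\Phi(\frac{-\theta w}{1+\theta})$, $0\le\theta\le1$,
vanishes only at $w=0$ and joins $\Phi$ to an odd map. Apply Borsuk's theorem.
\end{proof}

\begin{lemma}\label{conv}
Let $\Gamma$ be a set-valued map between Euclidean spaces with closed graph and convex values.\\
$(a)$ If $u_k(s)\in\Gamma(q_k(s))$ a.e. on $[0,S]$, $q_k\to q$ uniformly, and the $u_k$ are
uniformly bounded and converge weakly in $L^2$ to $u$, then $u(s)\in\Gamma(q(s))$ a.e.\\
$(b)$ If $u$ is bounded and measurable, $u(s)\in\Gamma(q(s))$ a.e., and $q(s)\to q_0$ as
$s\downarrow0$, then all cluster points of $s^{-1}\int_0^su$ as $s\downarrow0$ lie in
$\Gamma(q_0)$.
\end{lemma}
Part (a) is the convergence theorem of \cite[Section 1.4]{Aubin}. Part (b) follows by applying it
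to a subsequence of $u(s_k\,\cdot)$ on $[0,1]$, where $s_k\downarrow0$.

Finally, $\partial^P$ denotes the proximal subdifferential. We use the weak decrease theorem in
its local form.

\begin{prop}[{\cite[Section 4.6]{Clarke}}]\label{decrease}
Let $\Omega$ be open and $\varphi:\Omega\to\R\cup\{+\infty\}$ lower semi-continuous. Let $F$ be a
bounded set-valued map on $\Omega$ with closed graph and nonempty compact convex values. Suppose
that $\min_{u\in F(q)}\langle\zeta,u\rangle\le0$ for all $q\in\Omega$ and
$\zeta\in\partial^P\varphi(q)$. Then from each point of $\dom\varphi$ starts a solution of
$q'\in F(q)$, defined until it reaches the boundary of $\Omega$, along which
$\varphi(q(s))\le\varphi(q(0))$.
\end{prop}

\section{Well-posedness of the problem}\label{s3}
The data are defined for all $t\in\R$; data on $[0,T]$ are extended as constant in time on each
side. Put
\[
D(t,x)=\overline{\dom A_{t,x}},\qquad \delta(t,x,y)=d(y,D(t,x)),\qquad
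\K=\{(t,x):x\in D(t,x)\}.
\]
On the admissible set $\K$ we write $N(t,x)=N_{D(t,x)}(x)$. A \emph{solution} is a locally
absolutely continuous function satisfying (\ref{main}) on an interval. It is \emph{maximal} if it
has no extension to the right.

\begin{assumption}\label{A1}
The function $f$ is continuous and each $A_{t,x}$ is maximal monotone. For each $y$, the maps
$(t,x)\mapsto J^1_{A_{t,x}}(y)$ and $(t,x)\mapsto\delta(t,x,y)$ are continuous.
\end{assumption}

Thus $\K$ is closed and contains the graph of every solution. The other assumptions are local.
We say that they hold at $(t_0,x_0)\in\K$ if they hold for some $r>0$, where
\[
U_r=\{(t,x):|t-t_0|\le r,\ \|x-x_0\|\le r\},\qquad Q=U_r\times(x_0+r\ball).
\]

\begin{assumption}\label{A2}
There are $L\ge0$ and a nondecreasing, locally absolutely continuous $\rho:\R\to\R$ such that,
for $(t,x,y),(s,z,y)\in Q$ with $s\le t$,
\[
\delta(t,x,y)\le\delta(s,z,y)+\rho(t)-\rho(s)+L\|x-z\|.
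\]
\end{assumption}

\begin{assumption}[Exit condition]\label{A3}
There is $\eps>0$ such that $\delta(t,x+\xi,y+\xi)\ge\eps\|\xi\|$ whenever $y\in D(t,x)$,
$\xi\in N_{D(t,x)}(y)$, and $(t,x,y)$ and $(t,x+\xi,y+\xi)$ belong to $Q$.
\end{assumption}

\begin{assumption}\label{A4}
At least one of the following holds:\\
$(a)$ there is $c\ge0$ such that $\|A^0_{t,x}(y)\|\le c$ for $(t,x,y)\in Q$ with
$y\in\dom A_{t,x}$;\\
$(b)$ $\dim D(t,x)$ is constant on $U_r$.
\end{assumption}

Alternative (b) holds for small $r$ as soon as $D(t_0,x_0)$ has an interior point. Throughout,
\[
\kappa=1+\frac{1+L}{\eps}.
\]

\begin{thm}[Existence]\label{exist}
Let Assumption \ref{A1} hold.\\
$(i)$ If Assumptions \ref{A2}--\ref{A4} hold at $(t_0,x_0)\in\K$, then problem (\ref{main}) has an
absolutely continuous solution on some interval $[t_0,t_1]$, $t_1>t_0$.\\
$(ii)$ If they hold at every point of $\K$, then each solution extends to a maximal solution on an
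interval $[t_0,T)$, and either $T=+\infty$ or $\|x(t)\|\to+\infty$ as $t\uparrow T$.\\
$(iii)$ If moreover $L,\rho,\eps$ do not depend on the point and (\ref{growth}) holds, then
$T=+\infty$ and
\begin{equation}\label{speed}
\|\dot x(t)\|\le\frac{\dot\rho(t)}{\eps}
+\kappa\Big(c_f(1+\|x(t)\|)+c_A(1+2\|x(t)\|)\Big)\quad\text{a.e.}
\end{equation}
\end{thm}

We prepare the proof with six lemmas. The first uses only Assumption \ref{A1}. In the others,
Assumptions \ref{A2}--\ref{A4} also hold at $(t_0,x_0)$. Velocities may be unbounded, so we work
with the cone of space-time directions: for $(t,x)\in\K$,
\[
\Gamma(t,x)=\big\{(\tau,v):\tau>0,\ v/\tau\in f(t,x)-A_{t,x}(x)\big\}
\cup\big\{(0,v):-v\in N(t,x)\big\}.
\]
We also set $J^0_{A_{t,x}}=P_{D(t,x)}$.

\begin{lemma}\label{cont}
$(a)$ Through each point of $\gph A_{s,z}$ passes a continuous selection of
$(t,x)\mapsto\gph A_{t,x}$.\\
$(b)$ The map $(h,t,x,y)\mapsto J^h_{A_{t,x}}(y)$ is continuous for $h\ge0$.\\
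$(c)$ For $(t,x)\in\K$ and $\tau\ge0$, one has $(\tau,v)\in\Gamma(t,x)$ if and only if
\begin{equation}\label{gam}
\langle -v,y-x\rangle\le\tau\langle f(t,x)-\eta,x-y\rangle
\qquad\text{for all }(y,\eta)\in\gph A_{t,x}.
\end{equation}
The map $\Gamma$ has closed graph, and its values are convex cones.
\end{lemma}
\begin{proof}
(a) Given $(y,\eta)\in\gph A_{s,z}$, take $y(t,x)=J^1_{A_{t,x}}(y+\eta)$ and
$\eta(t,x)=y+\eta-y(t,x)$.

(b) Let $(h_k,t_k,x_k,y_k)\to(h,t,x,y)$ and $u_k=J^{h_k}_{A_{t_k,x_k}}(y_k)$. Given
$(w,\eta)\in\gph A_{t,x}$, part (a) provides $(w_k,\eta_k)\in\gph A_{t_k,x_k}$ converging to it.
Whether or not $h_k=0$, we have
\[
\langle y_k-u_k-h_k\eta_k,u_k-w_k\rangle\ge0 .
\]
So $(u_k)$ is bounded, and each cluster point $u$ satisfies $\langle y-u-h\eta,u-w\rangle\ge0$
for all such $(w,\eta)$. If $h>0$, maximality gives $u=J^h_{A_{t,x}}(y)$. If $h=0$, then
$u\in D(t,x)$ by continuity of $\delta$, and the inequality gives $u=P_{D(t,x)}(y)$.

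(c) The equivalence is maximality when $\tau>0$, and the definition of the normal cone when
$\tau=0$. The inequalities (\ref{gam}) are linear in $(\tau,v)$, and they pass to the limit
by (a).
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{degree}
Let $|t-t_0|\le r$, let $O$ be the open ball of radius $r/2$ about $x_0$, and let $x,y\in O$ with
$y\in D(t,x)$. Then
\[
\Phi_{x,y}(w)=w+y-P_{D(t,x+w)}(y),\qquad\|w\|\le r/2,
\]
vanishes exactly at $w=0$, and $\deg(\Phi_{x,y},\inte\alpha\ball,0)$ is odd for $0<\alpha\le r/2$.
\end{lemma}
\begin{proof}
The time is fixed and we omit it.

\emph{Step 1: the zero is unique.} Clearly $\Phi_{x,y}(0)=0$. Let $\Phi_{x,y}(w)=0$, and put
$z=x+w$, $p=P_{D(z)}(y)$ and $\xi=y-p$. Then $\xi=-w$ belongs to $N_{D(z)}(p)$, both $z$ and $p$
lie in $x_0+r\ball$, and $(z+\xi,p+\xi)=(x,y)$. Assumption \ref{A3} gives
$\eps\|\xi\|\le\delta(x,y)=0$.

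Hence the degree does not depend on $\alpha$. By Lemma \ref{cont}(b), it is locally constant on
$\mathcal S=\{(x,y)\in O\times O:y\in D(x)\}$.

\emph{Step 2: a dense set of pairs.} Projecting the vertices of a simplex in $D(x)$ onto $D(z)$
shows that $\dim D(\cdot)$ is lower semi-continuous. So in every open set, the points where the
dimension takes its largest value on that set form a nonempty open subset. Moreover
$P_{D(z)}(y)\to y$ as $z\to x$ for $(x,y)\in\mathcal S$, and the relative interior of a convex
set is dense in it. Therefore the pairs $(x,y)$ such that
\begin{center}
$\dim D(\cdot)$ equals a constant $m$ near $x$, and $y$ is in the relative interior of $D(x)$,
\end{center}
are dense in $\mathcal S$. By Step 1 and Proposition \ref{borsuk}, it suffices to show that
$\Phi_{x,y}$ is injective near $0$ for such a pair.

\emph{Step 3: injectivity.} Let $E(z)$ be the subspace parallel to the affine hull of $D(z)$, and
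put $p(z)=P_{D(z)}(y)$ and $\nu(z)=y-p(z)$. Take an $m$-simplex in $D(x)\cap O$ with barycenter
$y$, and project its vertices onto $D(z)$. As $z\to x$, both the new barycenter and $p(z)$ tend to
$y$. By Lemma \ref{simplex} there is $r_2>0$ such that, for $z$ near $x$,
\begin{equation}\label{relball}
p(z)+r_2(\ball\cap E(z))\subset D(z)\cap O .
\end{equation}
In particular $N_{D(z)}(p(z))=E(z)^\perp$, and this subspace contains $\nu(z)$.

Suppose that $\Phi_{x,y}(z_1-x)=\Phi_{x,y}(z_2-x)$ with $z_1,z_2$ near $x$. Write $p_i=p(z_i)$ and
$\nu_i=\nu(z_i)$. Then
\[
u:=z_2-z_1=\nu_1-\nu_2=p_2-p_1 .
\]
Let $\Pi$ be the orthogonal projection onto $E(z_1)$. For $w\in\ball\cap E(z_1)$, the points
$p_1\pm r_2w$ are within $L\|u\|$ of $D(z_2)$, by (\ref{relball}) and Assumption \ref{A2}. Since
$D(z_2)\subset p_2+\nu_2^\perp$, we get
\[
|\langle\nu_2,p_1\pm r_2w-p_2\rangle|\le L\|u\|\|\nu_2\| .
\]
Taking the difference gives $r_2\|\Pi\nu_2\|\le L\|u\|\|\nu_2\|$. As $\Pi\nu_1=0$,
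\begin{equation}\label{piu}
\|\Pi u\|\le \frac{L\|\nu_2\|}{r_2}\,\|u\| .
\end{equation}
On the other hand, $\xi=u-\Pi u$ belongs to $N_{D(z_1)}(p_1)$, and
$(z_1+\xi,p_1+\xi)=(z_2-\Pi u,p_2-\Pi u)$. Assumptions \ref{A3} and \ref{A2} yield
\[
\eps\|\xi\|\le\delta(z_2-\Pi u,p_2-\Pi u)\le(1+L)\|\Pi u\| .
\]
Thus $\|u\|\le\kappa\|\Pi u\|$. For $z_2$ close to $x$ we have $\kappa L\|\nu_2\|<r_2$, and then
(\ref{piu}) forces $u=0$.
\end{proof}

\begin{lemma}\label{step}
For each $\alpha\in(0,r/2]$ there is $h_\alpha>0$ with the following property. If
$(t,x)\in\K\cap U_{r/3}$ and $0<h\le h_\alpha$, there is $z$ such that
\[
\|z-x\|<\alpha,\qquad (t+h,z)\in\K,\qquad (h,z-x)\in\Gamma(t+h,z).
\]
\end{lemma}
\begin{proof}
The map
\[
\Psi_{h,t,x}(w)=x+w-J^h_{A_{t+h,x+w}}\big(x+hf(t+h,x+w)\big)
\]
is jointly continuous by Lemma \ref{cont}(b). For $h=0$ it is the map $\Phi_{x,x}$ of Lemma
\ref{degree}. By compactness, there is $h_\alpha>0$ such that it does not vanish for
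$0\le h\le h_\alpha$, $(t,x)\in\K\cap U_{r/3}$ and $\|w\|=\alpha$. By homotopy, its degree on
$\inte\alpha\ball$ is odd, so it has a zero $w$ there. The point $z=x+w$ satisfies
$z-x\in h\big(f(t+h,z)-A_{t+h,z}(z)\big)$.
\end{proof}

The exit condition also controls the size of the steps.

\begin{lemma}\label{back}
If $(s,z),(t,x)\in\K\cap U_{r/3}$, $s\le t$ and $v=x-z$, then
\begin{equation}\label{back1}
\|v\|\le\frac{\rho(t)-\rho(s)}{\eps}+\kappa\,d(-v,N(t,x)).
\end{equation}
Consequently, a curve $(t(\cdot),x(\cdot))$ in $\K\cap U_{r/3}$ with $t(\cdot)$ nondecreasing
satisfies
\begin{equation}\label{back2}
\|x'\|\le\frac{(\rho\circ t)'}{\eps}+\kappa\,d(-x',N(t,x))
\end{equation}
at every interior parameter value where both derivatives exist.
\end{lemma}
\begin{proof}
Let $\xi=P_{N(t,x)}(-v)$. Then $\|\xi\|\le\|v\|\le2r/3$ and $x+\xi-z=\xi+v$. Since
$\delta(s,z,z)=0$, Assumptions \ref{A3} and \ref{A2} give
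\[
\eps\|\xi\|\le\delta(t,x+\xi,x+\xi)\le\rho(t)-\rho(s)+(1+L)\|\xi+v\| .
\]
Now (\ref{back1}) follows from $\|v\|\le\|\xi\|+\|\xi+v\|$. For (\ref{back2}), take backward
difference quotients.
\end{proof}

Put $\hat\rho(t)=\rho(t)+t$. We now build a function that measures the length of trajectories.

\begin{lemma}\label{clock}
There are $r_0\in(0,r/3]$, $M\ge1$ and $e\in\R^n$ such that the set $U=U_{r_0}$ and the function
$\ell(t,x)=M\hat\rho(t)+\langle e,x\rangle$ have the following properties.\\
$(a)$ If $(s,z),(t,x)\in\K\cap U$ and $(t-s,x-z)\in\Gamma(t,x)$, then
\[
\hat\rho(t)-\hat\rho(s)+\|x-z\|\le\ell(t,x)-\ell(s,z).
\]
$(b)$ A solution with graph in $U$ satisfies
$\hat\rho'(t)+\|\dot x(t)\|\le\frac{d}{dt}\ell(t,x(t))$ a.e.
\end{lemma}
\begin{proof}
We claim that, for suitable $r_0$, $e$ and $c_1\ge0$,
\begin{equation}\label{struct}
\kappa\,d(-v,N(t,x))\le c_1\tau+\tfrac12\langle e,v\rangle+\tfrac12\|v\|
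\qquad\text{for }(t,x)\in\K\cap U,\ (\tau,v)\in\Gamma(t,x).
\end{equation}
Inserting (\ref{struct}) in (\ref{back1}) and (\ref{back2}) gives (a) and (b) with
$M=1+2/\eps+2c_1$.

Suppose first that Assumption \ref{A4}(a) holds. Taking $\eta=A^0_{t,x}(y)$ in (\ref{gam}) gives
\[
\langle-v,y-x\rangle\le\tau(c+\|f(t,x)\|)\|y-x\|
\]
for $y\in\dom A_{t,x}$ near $x$, hence for $y\in D(t,x)$ near $x$. By (\ref{moreau}),
\begin{equation}\label{bdd}
d(-v,N(t,x))\le\tau(c+\|f(t,x)\|).
\end{equation}
So (\ref{struct}) holds with $e=0$ and $r_0=r/3$.

Suppose next that Assumption \ref{A4}(b) holds, with dimension $m$. Choose $m+1$ affinely
independent points of $\dom A_{t_0,x_0}$. Lemma \ref{cont}(a) provides continuous selections
$(y_j(t,x),\eta_j(t,x))\in\gph A_{t,x}$, $0\le j\le m$, for which the $y_j(t_0,x_0)$ are these
points. Let $\bar y(t,x)$ be the barycenter of the $y_j(t,x)$, and let $E(t,x)$ be the subspace
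parallel to the affine hull of $D(t,x)$. As the dimension is constant, Lemma \ref{simplex} shows
that the simplex with vertices $y_j(t,x)$ contains $\bar y(t,x)+r_1(\ball\cap E(t,x))$ for $(t,x)$
near $(t_0,x_0)$.

By (\ref{gam}), there is a constant $c'\ge0$ such that $\langle-v,y-x\rangle\le c'\tau$ at the
vertices, hence on the whole simplex. Since $E(t,x)^\perp\subset N(t,x)$, we obtain
\begin{equation}\label{inter}
r_1\,d(-v,N(t,x))\le r_1\|P_{E(t,x)}v\|\le c'\tau+\langle v,\bar y(t,x)-x\rangle .
\end{equation}
Take $c_1=\kappa c'/r_1$ and $e=2\kappa(\bar y(t_0,x_0)-x_0)/r_1$. Choose $r_0$ so small that
$\kappa(\bar y(t,x)-x)/r_1$ stays within $1/2$ of $e/2$ on $U$. This gives (\ref{struct}).
\end{proof}

Call a Lipschitz map $(t,\omega,x):[0,S]\to\R\times\R\times\R^n$ a \emph{normalized curve} if
$(t,x)$ takes values in $U$ and
\begin{equation}\label{norm}
0\le t'\le\omega',\qquad \omega'+\|x'\|\le M\omega'+\langle e,x'\rangle=1\qquad\text{a.e.}
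\end{equation}
Consider a solution on $[t_1,t_2]$ with graph in $U$. By Lemma \ref{clock}(b), the function
$s=\ell(t,x(t))-\ell(t_1,x(t_1))$ is absolutely continuous and strictly increasing, and its
increments dominate those of $t$, $\hat\rho$ and $x$. In the parameter $s$, the triple
$(t,\hat\rho(t),x)$ is therefore a normalized curve with $(t',x')\in\Gamma(t,x)$ a.e. The next
lemma is a converse which is stable under limits.

\begin{lemma}\label{closure}
Let $(t_k,\omega_k,x_k)$ be normalized curves on $[0,S]$, $S>0$, and let $q_k:[0,S]\to\K$. Assume
that $(t_k',x_k')\in\Gamma(q_k)$ a.e., and that $q_k-(t_k,x_k)\to0$ and
$\omega_k-\hat\rho\circ t_k\to0$ uniformly. Then a subsequence of $(t_k,x_k)$ converges uniformly
to a curve $(t,x)$ such that $t(\cdot)$ is strictly increasing and $x\circ t^{-1}$ is an
absolutely continuous solution of the inclusion in (\ref{main}) on $[t(0),t(S)]$.
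\end{lemma}
\begin{proof}
Along a subsequence, the curves converge uniformly to a Lipschitz curve $(t,\omega,x)$, and their
derivatives converge weakly. The limit satisfies $(t,x)\in\K\cap U$ and $\omega=\hat\rho\circ t$.
It satisfies (\ref{norm}), because these conditions are closed and convex. By Lemma \ref{conv}(a),
$(t',x')\in\Gamma(t,x)$ a.e.

Recall that a nondecreasing Lipschitz function $u$ maps a measurable set $Y$ onto a set of measure
$\int_Yu'$. Let $Y=\{s:t'(s)=0\}$. Then $t(Y)$ is null. So is $\omega(Y)=\hat\rho(t(Y))$, because
$\hat\rho$ is absolutely continuous. Hence $\omega'=0$, and thus $(\rho\circ t)'=0$, a.e. on $Y$.
Also $-x'\in N(t,x)$ a.e. on $Y$, by the definition of $\Gamma$. Now (\ref{back2}) gives $x'=0$
a.e. on $Y$. Since $M\omega'+\langle e,x'\rangle=1$ a.e., the set $Y$ is null.

Thus $t'>0$ a.e. It follows that $t(\cdot)$ is strictly increasing and that its inverse maps null
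sets to null sets, so the inverse is absolutely continuous. Then $x\circ t^{-1}$ is absolutely
continuous. For almost every $s$, its derivative at $t(s)$ is $x'(s)/t'(s)$, which lies in
$f(t(s),x(s))-A_{t(s),x(s)}(x(s))$. The exceptional values of $s$ are mapped by $t(\cdot)$ to a
null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
(i) Put $S=r_0/2$. Fix $\alpha\in(0,S]$ and $0<h\le\min\{\alpha,h_\alpha\}$. We use the following
scheme.

\medskip
\noindent\texttt{Initialization.} Start from $(t^0,x^0)=(t_0,x_0)$ and $s^0=0$.

\noindent\texttt{Iteration.} While $s^i<S$, put $t^{i+1}=t^i+h$, and use Lemma \ref{step} to choose
$x^{i+1}$ with $\|x^{i+1}-x^i\|<\alpha$ and
\[
x^{i+1}-x^i\in h\big(f(t^{i+1},x^{i+1})-A_{t^{i+1},x^{i+1}}(x^{i+1})\big).
\]
Put $s^{i+1}=\ell(t^{i+1},x^{i+1})-\ell(t_0,x_0)$.

\medskip
We check by induction that $(t^i,x^i)\in\K\cap U$ and $t^i-t_0+\|x^i-x_0\|\le s^i$. If this holds
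and $s^i<S$, then the step can be taken, and $(t^{i+1},x^{i+1})\in\K\cap U$ because
$h,\alpha\le r_0/2$. Lemma \ref{clock}(a) gives
\begin{equation}\label{incr}
s^{i+1}-s^i\ge\hat\rho(t^{i+1})-\hat\rho(t^i)+\|x^{i+1}-x^i\|\ge h+\|x^{i+1}-x^i\| .
\end{equation}
This completes the induction, and shows that $s^i\ge S$ after finitely many steps.

Interpolate the values $(t^i,\hat\rho(t^i),x^i)$ linearly between the nodes $s^i$, and restrict to
$[0,S]$. By (\ref{incr}), the result is a normalized curve. On $(s^i,s^{i+1})$ it satisfies
$(t',x')\in\Gamma(t^{i+1},x^{i+1})$. Now let $\alpha=\alpha_k\to0$. Since $\hat\rho$ is uniformly
continuous on bounded sets, Lemma \ref{closure} applies and gives a solution with $x(t_0)=x_0$.

(ii) Maximal extensions exist by Zorn's lemma, and by (i) they are defined on intervals of the
form $[t_0,T)$. Suppose that $T<+\infty$ and $x(\sigma_k)\to\bar x$ for some $\sigma_k\uparrow T$.
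Then $(T,\bar x)\in\K$. Take $U$ and $\ell$ from Lemma \ref{clock} at this point.

If the graph of $x$ stays in $U$ on some $[\sigma_k,T)$, then $\dot x$ is integrable there by
Lemma \ref{clock}(b). So $x$ extends to $T$, which contradicts maximality.

Otherwise, for each large $k$, the solution travels a distance at least $r_0/2$ after the time
$\sigma_k$ before it first leaves $U$. Reparametrizing these arcs by $\ell$ gives normalized
curves on $[0,r_0/2]$ whose time components tend uniformly to the constant $T$. This contradicts
Lemma \ref{closure}.

(iii) Apply (\ref{back2}) and (\ref{bdd}) at the base point $(t,x(t))$, with
$c=c_A(1+2\|x(t)\|+2r)$, and let $r\downarrow0$. This gives (\ref{speed}). Gronwall's inequality
then excludes blow-up.
\end{proof}

\begin{remark}\label{cases}
(i) \emph{Le's hypotheses imply ours.} Assume (\ref{contr}) and (\ref{growth}). By Lemma
\ref{vlad}, $\delta$ is continuous and Assumption \ref{A2} holds with $\rho(t)=L_1t$ and $L=L_2$.
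The resolvents are continuous, since $u_i=J^1_{F_i}(y)$ satisfy
\[
\|u_1-u_2\|^2\le\dis(F_1,F_2)\big(1+2\|y-u_1\|+\|u_1-u_2\|\big).
\]
For $\xi\in N_{D(t,x)}(y)$ we have $\delta(t,x,y+\xi)=\|\xi\|$, so Assumption \ref{A3} holds with
$\eps=1-L_2$. Theorem \ref{exist}(iii) thus gives a global, locally Lipschitz solution.

(ii) \emph{A one-sided bound is enough.} Let $D(t,\cdot)$ be one-sided Lipschitz in the sense of
\cite{DF} with constant $\lambda<1$: for all $x,z$ and $y'\in D(t,z)$, there is $y''\in D(t,x)$
with $\langle y'-y'',z-x\rangle\le\lambda\|z-x\|^2$. Take $z=x+\xi$ with $\xi\in N_{D(t,x)}(y)$.
Then $\langle y+\xi-y',\xi\rangle\ge(1-\lambda)\|\xi\|^2$ for all $y'\in D(t,x+\xi)$. So
Assumption \ref{A3} holds with $\eps=1-\lambda$.

(iii) \emph{The scheme of \cite{Le} does not suffice.} For $D(t,x)=\{2x+t\}$, Assumption \ref{A3}
holds with $\eps=1$, and the degree in Lemma \ref{degree} is $-1$. The scheme of \cite{Le} reads
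$x^{i+1}=2x^i+t^{i+1}$. Started at $(0,0)$, it diverges as $h\to0$.

(iv) \emph{Uniqueness.} Suppose in addition that, on bounded sets, $f(t,\cdot)$ is Lipschitz and
$x\mapsto A_{t,x}(x)$ is hypo-monotone, uniformly in $t$. Then the solution is unique, because the
Gronwall argument of \cite[Theorem 3.2]{Le} uses nothing else.
\end{remark}

\begin{example}\label{entropy}
Let $\gamma>2$, $H=\left(\begin{smallmatrix}1&-\gamma\\0&1\end{smallmatrix}\right)$, and
$\phi(s)=s\log s-s+1$ for $s\ge0$. Let $F$ be the subdifferential of $\phi(w_1)+\phi(w_2)$, so
that $F(w)=(\log w_1,\log w_2)$ on the open quadrant and $F$ is empty elsewhere. For a locally
absolutely continuous $b$, set
\[
A_{t,x}(y)=F\big(y+(H-I)x-b(t)\big),\qquad D(t,x)=\R^2_+-(H-I)x+b(t).
\]
The Lipschitz constant of $D(t,\cdot)$ is $\gamma$, and the minimal section is unbounded near every
boundary point. Assumptions \ref{A1}, \ref{A2} and \ref{A4}(b) are clear.

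Let $w=y+(H-I)x-b(t)\ge0$. The normals are $\xi=-\mu$ with $\mu\ge0$ and $\mu_iw_i=0$. For
$\mu\ne0$,
\[
\delta(t,x+\xi,y+\xi)=d(w-H\mu,\R^2_+)\ge\max_{i:\,\mu_i>0}(H\mu)_i
\ge\frac{\max\{\mu_1,\mu_2\}}{\gamma+1}.
\]
For the last inequality, take $i=2$ if $\mu_2\ge\mu_1/(\gamma+1)$, and $i=1$ otherwise. So Theorem
\ref{exist}(ii) applies, although $\langle H\mu,\mu\rangle<0$ for $\mu=(1,1)$. In particular, the
exit condition is strictly weaker than the one-sided bound of Remark \ref{cases}(ii).
\end{example}

We turn to the necessity of the exit condition.

\begin{definition}
Let $C:\R^n\rightrightarrows\R^n$ have nonempty closed convex values, with $d(y,C(\cdot))$
continuous for each $y$. We call $C$ \emph{smooth} if there is a continuous matrix field $G$ on
$\gph C$ such that
\[
d\big(y+G(x,y)v,\,C(x+v)\big)=o(\|v\|)\quad\text{as }v\to0,
\]
uniformly for $(x,y)$ in compact subsets of $\gph C$. We then put $R(x,y)=I-G(x,y)$.
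\end{definition}

For instance, $C(x)=g(x)+H(x)Z$ is smooth if $g$ and $H$ are $C^1$, each matrix $H(x)$ is
invertible, and $Z$ is any nonempty closed convex set. No regularity of the boundary is involved.

Let $(A_x)_{x\in\R^n}$ satisfy Assumption \ref{A1} with $f=0$, and let $\|A_x^0(y)\|$ be bounded
for $(x,y)$ in bounded sets. Suppose that $C(x)=\overline{\dom A_x}$ is smooth. We drive the
operator by a locally absolutely continuous translation $b$:
\begin{equation}\label{driven}
-\dot x(t)\in A_{x(t)}\big(x(t)-b(t)\big),\qquad x(0)=x_0 .
\end{equation}

\begin{thm}[Necessity]\label{necess}
Let $\mathcal O$ be a relatively open subset of $\gph C$, and let $\eps>0$. The following are
equivalent.\\
$(i)$ For each $\eps'\in(0,\eps)$, every point of $\mathcal O$ has a neighborhood in $\gph C$, and
a radius $r>0$, such that $d(y+\xi,C(x+\xi))\ge\eps'\|\xi\|$ for $(x,y)$ in this neighborhood and
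$\xi\in N_{C(x)}(y)\cap r\ball$.\\
$(ii)$ $d\big(R(x,y)\xi,T_{C(x)}(y)\big)\ge\eps\|\xi\|$ for all $(x,y)\in\mathcal O$ and
$\xi\in N_{C(x)}(y)$.\\
$(iii)$ There is a locally bounded function $\beta$ on $\mathcal O$ such that, for all $b$ and
$x_0$ with $(x_0,x_0-b(0))\in\mathcal O$, problem (\ref{driven}) has a local solution with
\[
\|\dot x(t)\|\le\eps^{-1}\|\dot b(t)\|+\beta\big(x(t),x(t)-b(t)\big)\quad\text{a.e.}
\]
$(iv)$ $d\big(R(x,y)^T\xi,T_{C(x)}(y)\big)\ge\eps\|\xi\|$ for all $(x,y)\in\mathcal O$ and
$\xi\in N_{C(x)}(y)$.\\
If $A_x=N_{C(x)}$, one may take $\beta=0$ in $(iii)$.
\end{thm}
\begin{proof}
We first show that, uniformly for $(x,y)$ in compact subsets of $\gph C$,
\begin{equation}\label{star}
d\big(y+w+G(x,y)v,\,C(x+v)\big)=d(y+w,C(x))+o(\|v\|+\|w\|).
\end{equation}
For ``$\le$'', apply the definition at $(x,y')$, where $y'=P_{C(x)}(y+w)$, and use
$\|y'-y\|\le\|w\|$ and the continuity of $G$. For ``$\ge$'', let $y''$ be the projection of
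$y+w+G(x,y)v$ onto $C(x+v)$. By the first part, $y''-y=O(\|v\|+\|w\|)$. Now apply the definition at
$(x+v,y'')$ with increment $-v$.

Applied at $y=P_{C(x)}(u)$, the definition also shows that $d(u,C(\cdot))$ is Lipschitz on bounded
sets, uniformly for bounded $u$.

$(i)\Leftrightarrow(ii)$. With $v=\xi$ and $w=R(x,y)\xi$, formula (\ref{star}) reads
\[
d(y+\xi,C(x+\xi))=d(y+R(x,y)\xi,C(x))+o(\|\xi\|).
\]
Both implications follow from (\ref{tang}).

$(i)\Rightarrow(iii)$. The operators $A_x(\cdot-b(t))$ satisfy Assumption \ref{A1}. They satisfy
Assumptions \ref{A2}, \ref{A3} and \ref{A4}(a) at each $(t,x)$ with $(x,x-b(t))\in\mathcal O$. Here
$\rho(t)=\int_0^t\|\dot b\|$, the exit constant is any $\eps'<\eps$, and $L,c$ can be taken to be
locally bounded functions of $(x,x-b(t))$ that do not depend on $b$ or $\eps'$. Theorem
\ref{exist}(i) gives a local solution, for which $(x,x-b)$ stays in $\mathcal O$ for a short time.
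Apply (\ref{back2}) and (\ref{bdd}) at the base point $(t,x(t))$, and let $\eps'\uparrow\eps$. This
gives the bound with $\beta=(1+(1+L)/\eps)c$. For normal cones, $c=0$.

$(iii)\Rightarrow(iv)$. Fix $(x_0,y_0)\in\mathcal O$, and write $R_0=R(x_0,y_0)$,
$N_0=N_{C(x_0)}(y_0)$ and $T_0=T_{C(x_0)}(y_0)$. Let $p\in N_0$ be a unit vector, and let $\beta_0$
bound $\beta$ near $(x_0,y_0)$. For $\lambda>0$, take $b(t)=x_0-y_0-\lambda tp$ and the solution
given by (iii).

Let $v_\lambda$ be a cluster point of $(x(t)-x_0)/t$ as $t\downarrow0$. Then
$\|v_\lambda\|\le\lambda/\eps+\beta_0$, and $(1,v_\lambda)\in\Gamma(0,x_0)$ by Lemma \ref{conv}(b).
Since $x(t)-b(t)\in C(x(t))$, formula (\ref{star}) with $v=x(t)-x_0$ and $w=R_0v+\lambda tp$ gives
$d(y_0+w,C(x_0))=o(t)$. Hence
\[
R_0v_\lambda+\lambda p\in T_0 .
\]
Let $-\xi$ be a cluster point of $v_\lambda/\lambda$ as $\lambda\to+\infty$. The closed cone
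$\Gamma(0,x_0)$ does not depend on $\lambda$, so it contains $(0,-\xi)$. Thus $\xi\in N_0$,
$\|\xi\|\le1/\eps$ and $p-R_0\xi\in T_0$. As $N_0$ and $T_0$ are polar,
\[
1=\langle p,p\rangle\le\langle R_0^Tp,\xi\rangle\le\|\xi\|\,d(R_0^Tp,T_0)
\le\eps^{-1}d(R_0^Tp,T_0).
\]

$(iv)\Rightarrow(ii)$. Fix $(x_0,y_0)\in\mathcal O$ and $\eps'\in(0,\eps)$, and keep the notation
above. The map
\[
\tilde C(x)=C(x_0)+(I-R_0^T)(x-x_0)
\]
is smooth, with $\tilde R\equiv R_0^T$. By (iv) and the continuity of $R(x_0,\cdot)$, it satisfies
(ii) with constant $\eps'$ on a neighborhood of $(x_0,y_0)$ in its graph. We have already proved
$(ii)\Rightarrow(iv)$. Applied to $\tilde A_x=N_{\tilde C(x)}$, this implication gives
$d(R_0\xi,T_0)\ge\eps'\|\xi\|$ for $\xi\in N_0$. Let $\eps'\uparrow\eps$.
\end{proof}

\section{Stability analysis with nonsmooth Lyapunov pairs}\label{s4}
In this section Assumption \ref{A1} holds, and Assumptions \ref{A2}--\ref{A4} hold at each point
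of $\K$ with a linear function $\rho$, which may depend on the point. Solutions need not be unique,
so we consider weak Lyapunov pairs, as suggested in \cite[Remark 4.1]{Le}. For fixed operators, see
\cite{AHN}.

Let $a\ge0$. Let $V:\R^{1+n}\to\R\cup\{+\infty\}$ and $W:\R^{1+n}\to[0,+\infty]$ be lower
semi-continuous, with $\dom V\subset\K$.

\begin{definition}
The pair $(V,W)$ is a \emph{weak $a$-Lyapunov pair} if from each $(t_0,x_0)\in\dom V$ starts a
maximal solution of (\ref{main}) which satisfies, on its whole interval,
\begin{equation}\label{pair}
e^{a(t-t_0)}V(t,x(t))+\int_{t_0}^tW(\sigma,x(\sigma))\,d\sigma\le V(t_0,x_0).
\end{equation}
\end{definition}

For each $q\in\K$, fix $U^q$, $\hat\rho_q$ and $\ell_q$ as in Lemma \ref{clock} at the point $q$.
The two functions are now linear. For $(t,x)\in\K\cap U^q$, put
\[
\Lambda_q(t,x)=\{(\tau,v)\in\Gamma(t,x):\hat\rho_q(\tau)+\|v\|\le\ell_q(\tau,v)=1\}.
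\]
This map has closed graph and compact convex values contained in the unit ball.

\begin{lemma}\label{direction}
Let a solution start at $(t_0,x_0)\in\K\cap\inte U^q$, and let $(t(s),x(s))$ be its
reparametrization by $\ell_q$. Then the cluster points of $(t(s)-t_0,x(s)-x_0)/s$ as
$s\downarrow0$ lie in $\Lambda_q(t_0,x_0)$. In particular, $\Lambda_q$ has nonempty values on
$\K\cap\inte U^q$.
\end{lemma}
\begin{proof}
By (\ref{norm}), $(t',x')\in\Lambda_q(t,x)$ a.e. near $0$. Apply Lemma \ref{conv}(b) and Theorem
\ref{exist}(i).
\end{proof}

\begin{thm}\label{lyap}
With the convention $0\cdot(+\infty)=0$, the following are equivalent.\\
$(i)$ $(V,W)$ is a weak $a$-Lyapunov pair.\\
$(ii)$ For all $q\in\K$, $(t,x)\in\dom V\cap\inte U^q$ and $(\theta,\zeta)\in\partial^PV(t,x)$,
there is $(\tau,v)\in\Lambda_q(t,x)$ such that
\begin{equation}\label{ham}
\tau\big(\theta+aV(t,x)+W(t,x)\big)+\langle\zeta,v\rangle\le0 .
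\end{equation}
\end{thm}
\begin{proof}
Choose bounded continuous functions $W_k\ge0$ increasing to $W$.

$(i)\Rightarrow(ii)$. Call the point $(t_0,x_0)$, and put $V_0=V(t_0,x_0)$. Take a solution
satisfying (\ref{pair}), and a cluster point $(\tau,v)$ as in Lemma \ref{direction}. For each $k$,
the proximal inequality and (\ref{pair}) give
\begin{align*}
\theta(t(s)-t_0)+\langle\zeta,x(s)-x_0\rangle-O(s^2)&\le V(t(s),x(s))-V_0\\
&\le-(t(s)-t_0)\big(aV_0+W_k(t_0,x_0)\big)+o(s).
\end{align*}
Divide by $s$, pass to the cluster point, and then let $k\to+\infty$.

$(ii)\Rightarrow(i)$. Fix $q=(t_0,x_0)\in\dom V$, and let $U'=U_{r_0/2}$, where $U^q=U_{r_0}$. For
$(t,x)\in U'$, let $\tilde\Lambda(t,x)$ be the convex hull of the values of $\Lambda_q$ at the
points of $\K\cap U'$ nearest to $(t,x)$. This map has closed graph and nonempty compact convex
values in the unit ball, and it equals $\Lambda_q$ on $\K\cap U'$. On $\Omega=\inte U'\times\R$,
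set
\[
\varphi(t,x,w)=e^{at}V(t,x)+w,\qquad
F_k(t,x,w)=\{(\tau,v,\tau e^{at}W_k(t,x)):(\tau,v)\in\tilde\Lambda(t,x)\}.
\]
The proximal subgradients of $\varphi$ have the form $(e^{at}(\theta+aV),e^{at}\zeta,1)$ with
$(\theta,\zeta)\in\partial^PV(t,x)$. By (\ref{ham}), Proposition \ref{decrease} applies.

It gives curves $(t_k,x_k)$ on $[0,r_0/4]$ which start at $q$, stay in $\dom V\subset\K$, solve
$(t_k',x_k')\in\Lambda_q(t_k,x_k)$, and satisfy
\[
e^{at_k(s)}V(t_k(s),x_k(s))+\int_0^se^{at_k}W_j(t_k,x_k)\,t_k'\le e^{at_0}V(t_0,x_0)
\qquad(j\le k).
\]
Apply Lemma \ref{closure} with $\omega_k=\hat\rho_q\circ t_k$ and $q_k=(t_k,x_k)$. Let
$k\to+\infty$, using the lower semi-continuity of $V$ and the weak convergence of $t_k'$. Then
change variables and let $j\to+\infty$. We obtain a local solution of (\ref{main}) with
\begin{equation}\label{weighted}
e^{at}V(t,x(t))+\int_{t_0}^te^{a\sigma}W(\sigma,x(\sigma))\,d\sigma\le e^{at_0}V(t_0,x_0).
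\end{equation}

Inequality (\ref{weighted}) is preserved under concatenation. By Zorn's lemma, there is a solution
on an interval $[t_0,T)$ which has no extension satisfying (\ref{weighted}). Suppose that it
extends to $T$ as a solution. Then (\ref{weighted}) holds at $T$ by lower semi-continuity, so
$(T,x(T))\in\dom V$, and the local result continues it. This is a contradiction, so the solution is
maximal. Finally, (\ref{weighted}) implies (\ref{pair}) because $a\ge0$ and $W\ge0$.
\end{proof}

\begin{remark}
(i) Under Assumption \ref{A4}(a), the function $\ell_q$ depends only on $t$. Then (\ref{ham}) says
that $\theta+\langle\zeta,v\rangle+aV+W\le0$ for some $v\in f(t,x)-A_{t,x}(x)$ in a ball of locally
fixed radius. Up to the value of the radius, this is the criterion of \cite[Theorem 4.1]{Le}.

(ii) If $D(q)$ has an interior point, build $\ell_q$ from (\ref{inter}), where now $E(t,x)=\R^n$.
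Then every nonzero element of $\Gamma(t,x)$ has a positive multiple in $\Lambda_q(t,x)$. The
criterion simply asks for a nonzero $(\tau,v)\in\Gamma(t,x)$ satisfying (\ref{ham}).
\end{remark}

\begin{example}
In Example \ref{entropy}, let $f=0$, $b=0$ and $w=Hx$. Put $V=\phi(w_1)+\gamma^2\phi(w_2)$ for
$w\ge0$, and $W=\frac12(\log^2w_1+\gamma^2\log^2w_2)$ for $w>0$. Let both be $+\infty$ elsewhere.
On the boundary of the quadrant, $\partial^PV$ is empty. In the interior, the derivative of $V$ in
the direction $-F(w)$ is
\[
-\log^2w_1+\gamma\log w_1\log w_2-\gamma^2\log^2w_2\le-W .
\]
By Theorem \ref{lyap}, $(V,W)$ is a weak $0$-Lyapunov pair. Since $V$ is coercive in $x$, a global
solution starts from every $x_0$ with $Hx_0\ge0$. This includes the points where
$A_{t_0,x_0}(x_0)$ is empty.
\end{example}

\section{Applications to sweeping processes and Lur'e dynamical systems}\label{s5}

\subsection{State-dependent sweeping processes}
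For $A_{t,x}=N_{C(t,x)}$, the resolvents are projections and the minimal section vanishes. Theorem
\ref{exist} then takes the following form.

\begin{thm}\label{sweep}
Let the nonempty closed convex sets $C(t,x)$ satisfy
\[
d_H(C(t,x),C(s,z))\le|\rho(t)-\rho(s)|+L\|x-z\|,
\]
where $\rho$ is nondecreasing and locally absolutely continuous and $L\ge0$ is arbitrary. Assume
that the exit condition holds at every point of $\K$ with the same $\eps$, and that $f$ is
continuous with linear growth. Then, for each $x_0\in C(t_0,x_0)$, the problem
\[
\dot x(t)\in f(t,x(t))-N_{C(t,x(t))}(x(t)),\qquad x(t_0)=x_0,
\]
has a solution on $[t_0,+\infty)$, and (\ref{speed}) holds with $c_A=0$.
\end{thm}

For a linear state dependence the answer is complete. Given a nonempty closed convex set $Z$ and a
square matrix $R$, put
\[
\eps(Z,R)=\inf\{d(R\xi,T_Z(w)):w\in Z,\ \xi\in N_Z(w),\ \|\xi\|=1\}\in[0,+\infty].
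\]

\begin{thm}\label{linear}
One has $\eps(Z,R)=\eps(Z,R^T)$. For $\gamma>0$, the following are equivalent.\\
$(i)$ $\eps(Z,R)\ge1/\gamma$.\\
$(ii)$ For each locally absolutely continuous $b$ and each $x_0$ with $Rx_0-b(0)\in Z$, the problem
$-\dot x\in N_Z(Rx-b)$, $x(0)=x_0$, has a solution on $[0,+\infty)$ with
$\|\dot x\|\le\gamma\|\dot b\|$ a.e.
\end{thm}
\begin{proof}
Apply Theorem \ref{necess} to $C(x)=Z+(I-R)x$ and $\mathcal O=\gph C$. This gives the equality and
$(ii)\Rightarrow(i)$. Under (i), the sets $C(x)+b(t)$ satisfy the exit condition with
$\eps=1/\gamma$ by (\ref{tang}). So Theorem \ref{sweep} gives (ii).
\end{proof}

\begin{remark}\label{matrices}
(i) If $R$ is positive definite, symmetric or not, then $\eps(Z,R)>0$ for every $Z$. Indeed,
$d(R\xi,T_Z(w))\ge\langle R\xi,\xi\rangle$ for unit normals $\xi$.

(ii) Let $Z=\R^n_+$, and let $\xi=-\mu$ be a normal at $w$. Then $d(R\xi,T_Z(w))$ is the norm of
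the vector of positive parts $(R\mu)_i^+$ over the indices with $w_i=0$. By compactness on each
face, $\eps(Z,R)>0$ exactly when every nonzero $\mu\ge0$ has an index with $\mu_i>0$ and
$(R\mu)_i>0$. Such matrices are called strictly semimonotone, and they coincide with the
completely-$S$ matrices \cite{CPS}. For $w=Rx-b$, the problem in Theorem \ref{linear} is the
Skorokhod problem with reflection matrix $R$. So the exit condition reduces in the orthant to the
condition of \cite{BEK,MV}, where inputs that are merely continuous are also treated.
\end{remark}

\subsection{State-dependent Lur'e dynamical systems}
Consider the system without feedthrough
\begin{equation}\label{lure}
\dot x(t)=g(t,x(t))+B\lambda(t),\qquad \lambda(t)\in-F\big(\psi(x(t))+b(t)\big),\qquad x(t_0)=x_0 .
\end{equation}
Here $g$ is continuous, $\psi:\R^n\to\R^m$ is $C^1$, $b$ is locally absolutely continuous, and $F$
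is maximal monotone on $\R^m$. Put $Z=\overline{\dom F}$.

For $\psi(x)=Hx$, the passivity approach \cite{BT,Le} requires $PB=H^T$ for some symmetric positive
definite $P$. This forces $HB$ to be symmetric and positive semidefinite. We need neither property,
and $F$ is arbitrary.

\begin{thm}[Existence]
Let $B$ be injective, and suppose that $\eps(Z,\psi'(x)B)$ is locally bounded away from $0$. If
$\psi(x_0)+b(t_0)\in Z$, then (\ref{lure}) has a locally absolutely continuous solution on an
interval $[t_0,T)$, where $T=+\infty$ or $\|x(t)\|\to+\infty$ as $t\uparrow T$.
\end{thm}
\begin{proof}
Since $B^T$ is onto, $\tilde A=BFB^T$ is maximal monotone \cite[Theorem 12.43]{RW}. The closure of
its domain is $\tilde Z=\{y:B^Ty\in Z\}$, and $N_{\tilde Z}(y)=BN_Z(B^Ty)$. Put
\[
u(t,x)=B(B^TB)^{-1}\big(\psi(x)+b(t)-B^Tx\big),\qquad A_{t,x}(y)=\tilde A\big(y+u(t,x)\big).
\]
Then $A_{t,x}(x)=BF(\psi(x)+b(t))$, so (\ref{lure}) is (\ref{main}) with $f=g$. The operators
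$A_{t,x}$ are translates of a single one, so Assumptions \ref{A1}, \ref{A2} and \ref{A4}(b) hold.

Let $y\in D(t,x)$, which means that $w=B^T(y-x)+\psi(x)+b(t)$ lies in $Z$. A normal to $D(t,x)$ at
$y$ has the form $\xi=B\mu$ with $\mu\in N_Z(w)$. By (\ref{tang}), and locally uniformly in $x$,
\[
\|B\|\,\delta(t,x+\xi,y+\xi)\ge d\big(w+\psi(x+B\mu)-\psi(x),Z\big)
\ge\eps(Z,\psi'(x)B)\|\mu\|-o(\|\mu\|).
\]
As $B$ is injective, $\|\mu\|$ and $\|\xi\|$ are comparable. So Assumption \ref{A3} holds, and
Theorem \ref{exist}(i) and (ii) apply.
\end{proof}

For $\psi(x)=Hx$, Remark \ref{matrices} shows that this covers every $F$ when $HB$ is positive
definite, and every $F$ with $Z=\R^m_+$ when $HB$ is completely-$S$.

\section{Conclusion}\label{s6}
In finite dimensions, the contraction assumption in the existence theory of state-dependent maximal
monotone inclusions can be replaced by an exit condition on the domains. For smooth state
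dependence, this condition is equivalent to solvability with a speed bound. It also yields a
criterion for weak Lyapunov pairs and solutions of non-passive Lur'e systems. We do not claim
necessity when the state dependence is only Lipschitz, and our degree argument does not extend as
it stands to infinite dimensions.

\end{document}
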